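# Analog In-memory Training on Wide Arrays: The Vanishing Impact of Response Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Analog in-memory computing (AIMC) trains a model by sending pulses to resistive elements whose responses are asymmetric, non-linear, noisy and coarse. Existing theory assigns plain `Analog SGD` an error floor of constant order, and reduces it with extra arrays, per-element calibration or digital buffers. This paper proves that the floor also vanishes as the network gets wider, with the elements left unchanged.

Under the standard feature-learning scaling, an $n\times n$ array updated by pulse coincidences behaves like an ideal array that depends on the response functions only through two averages. Under an array-level balance condition, which a one-time burn-in enforces to sufficient accuracy, `Analog SGD` reaches an average squared gradient norm of $O(K^{-1/2})+\tilde O(n^{-1/2})$ in $K$ iterations on smooth non-convex objectives. The floor $n^{-1/2}$ is tight up to logarithms. For multilayer networks of any fixed depth and any fixed number of iterations, the analog trajectory converges to the digital one. The results allow hidden element states, fabrication variation, stuck elements and any number of conductance levels.

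## 1 Introduction

Much of the energy spent on training a large model goes into moving its weights. AIMC accelerators avoid this cost by keeping each weight matrix in a resistive crossbar array. The array computes matrix-vector products in place, and it applies a rank-one update by firing random pulses along its rows and columns [2].

**Response functions.** A pulse changes a weight $w$ by an amount proportional to $q_+(w)$ or $-q_-(w)$, according to its polarity. Wu, Xiao, Gokmen, Fagbohungbe and Chen [1] studied training with generic response functions $q_\pm$. Writing $F=(q_-+q_+)/2$ and $G=(q_--q_+)/2$, they model `Analog SGD` as

$$W_{k+1}=W_k-\alpha\nabla f(W_k;\xi_k)\odot F(W_k)-\alpha|\nabla f(W_k;\xi_k)|\odot G(W_k).$$

**The cost of asymmetry.** The last term acts as an implicit penalty. It produces an error floor that [1] bounds through $\|G/\sqrt F\|_\infty^2$, the asymmetry of the worst element. Finite pulse size adds a second floor [7]. The remedy in [1] uses a second array with calibrated symmetric points, and its guarantee requires strong convexity and arbitrarily fine updates.

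### 1.1 Main results

These analyses treat the weights as an unstructured vector. A network, however, sees an array only through sums over its rows and columns. This suggests a first question.

> **Q1)** *Which properties of the response functions can a wide network detect?*

We show that it detects only the array averages $\bar F$ and $\bar G$. This does not follow directly from a law of large numbers. Each update is computed from the current element states, so training correlates the elements, and the implicit penalty is a result of this correlation. The second question is therefore about long runs.

> **Q2)** *Does the averaging last long enough for `Analog SGD` to converge, and what error remains?*

**Our contributions.**

- **C1)** For arbitrary adaptive rank-one updates, a non-ideal array stays close in operator norm to an ideal array with constant responses (Theorem 1).
- **C2)** On balanced arrays, `Analog SGD` has a $K^{-1/2}$ non-convex rate and an error floor $\tilde O(n^{-1/2})$ (Theorem 2). It uses one array per layer, no per-element calibration and no per-weight digital memory. The analysis covers the discrete pulse-coincidence update itself.
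- **C3)** No learning-rate schedule improves the exponent $1/2$ of this floor (Theorem 3).
- **C4)** For deep networks, we identify the wide limit of analog training without any assumption on the trajectory. It is `Digital SGD` when $\bar G=0$ (Theorem 4).

### 1.2 Prior art

**Theory of analog training.** The asymptotic error of `Analog SGD` was established in [3] for linear responses and studied in [1, 5] for generic ones. Proposed remedies add an auxiliary array [1, 4], track symmetric points [6] or stack several tiles [7]. The recent system in [8] uses the same $n^{-1/2}$ weight mapping as this paper, but accumulates gradients digitally. To our knowledge, none of these works gives an error floor that decreases with the array width.

**Averaging over synapses.** The idea that rare random updates of many poor synapses can emulate a good one comes from theoretical neuroscience. Senn and Fusi [10] proved convergence of a perceptron with stochastic binary synapses, and Fusi and Abbott [11] studied the balance between potentiation and depression. Boybat et al. [12] average several devices per weight. Here each weight has one device.

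**Wide networks.** We use the maximal update parametrization ($\mu$P) of Yang and Hu [13] and its operator-norm interpretation [14]. Golikov and Yang [15] proved that its limit is universal in the initial weight distribution. Our results give universality in the update mechanism.

## 2 Analog Training on Wide Arrays

Throughout, $n\ge3$, $\Lambda=\log^3 n$, and $J$ is the all-ones matrix. For vectors and matrices, $\|\cdot\|$ is the root mean square of the entries and $\langle\cdot,\cdot\rangle$ is the matching averaged inner product. The usual Euclidean, Frobenius and operator norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$. Absolute values act entrywise.

**Resistive elements.** An element has a state $s$ in a measurable space and a weight $w(s)\in\mathbb R$. Positive and negative pulses move the state by Markov kernels $P_+$ and $P_-$. One pulse changes the weight by at most the granularity $\Delta\in(0,2]$. Define

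$$A_\pm=\frac{P_\pm-I}{\Delta},\qquad A=\frac{A_++A_-}2,\qquad D=\frac{A_+-A_-}2 .$$

The response functions are $q_\pm=\pm A_\pm w\in[-1,1]$, so that $F=Dw$ and $G=-Aw$. The state may contain hidden variables and frozen fabrication parameters, and the kernels may contain cycle-to-cycle noise. The deterministic pulses of [1] are the case $s=w$, with $\Delta=q_{\max}\Delta w_{\min}$ and the responses divided by $q_{\max}$.

**Definition 1 (Regularity).** Let $\mathcal Q_m$ be the absolutely convex hull of the functions $A_{\varsigma_1}\cdots A_{\varsigma_m}q_{\varsigma_0}$, over all signs $\varsigma_i$. For $\lambda\ge1$ put $c_m=m!\,\lambda^m$. An element is *$\lambda$-regular* if, for all $m\ge0$, one pulse changes every $\varphi\in\mathcal Q_m$ by at most $\Delta c_{m+1}$.

It follows that $|\varphi|\le c_m$ for $\varphi\in\mathcal Q_m$. By Proposition 1 below, the definition excludes no element. It only fixes constants.

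**Definition 2 (Balance).** The initial states in an array are i.i.d. with law $\nu$. Write $\nu(\varphi)$ for the mean of $\varphi$, and set

$$\bar F=\nu(F),\qquad \bar G=\nu(G),\qquad \beta=\sup_{m\ge0}\frac{|\nu(A^mG)|}{c_m}.$$

The array is *balanced* if $\beta=0$.

Equivalently, a balanced array keeps its expected weight under pulses of uniformly random polarity. No individual element needs to be near a symmetric point.

**Proposition 1.**

(a) Every element is $\lambda$-regular with $\lambda=\max\{1,2/\Delta\}$.

(b) Suppose the pulses $w\mapsto w\pm\Delta q_\pm(w)$ preserve an interval, and $q_\pm$ are holomorphic and bounded by $Q\ge1$ on its closed complex $\rho$-neighborhood. Then $\lambda=\max\{1,4eQ^2/\rho\}$ works, independently of $\Delta$.

(c) If a $\nu$-preserving involution of the state space negates $w$ and exchanges $P_+$ with $P_-$, then $\beta=0$.

(d) Suppose $|w|\le1$. Starting from any law, give each element independently a uniformly random number in $\{0,\dots,N-1\}$ of pulses with independent uniform polarities. The resulting law has $\beta\le2/(N\Delta)$.

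Part (c) covers the power and exponential responses of [1] under any symmetric initialization. The burn-in in (d) resembles zero-shifting [9, 6], but nothing is measured or stored afterwards.

**Pulse-coincidence update.** A *request* is a pair $u,x\in[-1,1]^n$. Given a learning rate $\alpha$ and a bit length $B$, put

$$\eta=\frac{\alpha}{\sqrt n},\qquad p=\frac{\eta}{\Delta B}.$$

We always require $p\le1$. Following [2], an iteration consists of $B$ cycles. In each cycle, row $i$ fires with probability $\sqrt p\,|u_i|$ and column $j$ with probability $\sqrt p\,|x_j|$, all independently. When both fire, element $(i,j)$ receives a pulse of polarity $-\operatorname{sign}(u_ix_j)$.

Let $S_k$ be the matrix of states after $k$ iterations, and let $W_k=w(S_k)$. The layer computes $W_kx/\sqrt n$, and the nominal update is $-\eta ux^\top$. This is $\mu$P: one iteration moves the outputs of the layer by order $\alpha$ at every width. For a run of $K$ iterations, define the training time and the pulse noise by

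$$T=\alpha K,\qquad \zeta=\frac{\Delta}{\sqrt n}+\Delta\sqrt{np}=\frac{\Delta}{\sqrt n}+\sqrt{\frac{\alpha\Delta\sqrt n}{B}} .$$

## 3 Self-Averaging of Response Functions

Given requests $(u_l,x_l)$, define the *ideal array*

$$\widehat W_k=W_0-\eta\sum_{l<k}\big(\bar F\,u_lx_l^\top+\bar G\,|u_l||x_l|^\top\big).\tag{1}$$

**Theorem 1 (Self-averaging).** Let each request depend arbitrarily on the past, including all element states. If $T\le\sqrt n$, then for every $k\le K$,

$$\frac{\mathbb E\|W_k-\widehat W_k\|_{\rm op}}{\sqrt n}\le C\Big(\Lambda\big(\sqrt{T\zeta}+\zeta\big)+\frac{T+T^2}{\sqrt n}\Big),$$

where $C$ depends only on $\lambda$.

Appendix C contains the proof. The left side controls the error of all forward and backward products at once. The update itself can have size of order $T$ on this scale.

> **Impact of response functions.** A wide array depends on its response functions, to leading order, only through $\bar F$ and $\bar G$.

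**Bit length.** For fixed $\alpha$ and $K$, the bound vanishes once $B$ exceeds $\Delta\sqrt n$ by a large enough power of $\log n$. This scale is needed even for ideal elements $w\mapsto w\pm\Delta$. Take $u=x=\mathbf 1$ and $p\le1/2$. Then $W_1-\widehat W_1$ has rank at most $B+1$, and its entries have variance at least $\Delta\eta/2$. Hence

$$\frac1n\,\mathbb E\|W_1-\widehat W_1\|_{\rm op}^2\ge\frac{\alpha\Delta\sqrt n}{2(B+1)}.$$

## 4 Vanishing Penalty and Convergence of Analog SGD

### 4.1 Convergence under generic elements

Consider a model with arrays $W=(W^1,\dots,W^H)$ and optional digital parameters $V$ in a Euclidean space. Its objective is $f(W,V)$. The $\mu$P gradient of array $h$ is $g^h=n^{3/2}\nabla_{W^h}f$. With this normalization, a full-gradient digital step on $W^h$ decreases $f$ by $\alpha\|g^h\|^2$ to first order.

**Assumption 1 (Unbiased, bounded signals).** A fresh sample yields requests $u^h,x^h\in[-1,1]^n$ and a vector $\gamma$ with $\mathbb E[u^hx^{h\top}]=g^h$, $\mathbb E\gamma=\nabla_Vf$ and $\mathbb E\|\gamma\|_2^2\le1$.

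`Analog SGD` sends $(u^h,x^h)$ to array $h$ and replaces $V$ by $V-\alpha\gamma$. Smoothness is measured by how far a perturbation $\Xi$ can move the forward and backward outputs:

$$\|\Xi\|_{\rm line}^2=\frac1{n^2}\sum_i\Big(\sum_j|\Xi_{ij}|\Big)^2+\frac1{n^2}\sum_j\Big(\sum_i|\Xi_{ij}|\Big)^2 .$$

**Assumption 2 (Objective).** We have $f\ge f^*$, $\mathbb Ef(W_0,V_0)-f^*\le f_0$, and

$$f(W+\Xi,V+v)\le f(W,V)+\sqrt n\sum_h\langle g^h,\Xi^h\rangle+\nabla_Vf^\top v+\frac L2\Big(\sum_h\|\Xi^h\|_{\rm line}^2+\|v\|_2^2\Big).$$

For example, consider a trainable hidden layer,

$$f(W)=\mathbb E_\xi\,\ell\big(\langle a,\psi(Wx_\xi/\sqrt n)\rangle;\xi\big),$$

where $|a_i|$, $|x_{\xi,j}|$, $|\psi'|$, $|\psi''|$, $|\ell'|$ and $|\ell''|$ are at most 1. This objective is non-convex in general. The request is $u=\ell'a\odot\psi'$, $x=x_\xi$. The second derivative along $\Xi$ is at most $2\,\mathbb E_\xi\|\Xi x_\xi\|^2/n\le2\|\Xi\|_{\rm line}^2$, so $L=2$ at every width.

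The convergence metric is

$$E_K=\frac1K\sum_{k<K}\mathbb E\Big[\sum_h\|g_k^h\|^2+\|\nabla_Vf(W_k,V_k)\|_2^2\Big].$$

**Theorem 2 (Convergence of `Analog SGD` on wide arrays).** Suppose Assumptions 1–2 hold and $\bar F>0$. Put $c=\bar F/(40\lambda)$. If $\alpha K\le c\sqrt n/\Lambda$, then

$$E_K\le C\Big(\frac1{\alpha K}+\alpha+\zeta+\beta^2\Big),\tag{2}$$

where $C$ depends only on $H,L,f_0,\lambda,\bar F$. In particular, for $K\ge1/(n\Delta^2B^2)$, the choice $\alpha=c\min\{K^{-1/2},\sqrt n/(\Lambda K)\}$ gives

$$E_K\le C\bigg(\sqrt{\frac{1+\Delta n/B}{K}}+\frac{\log^3n}{\sqrt n}+\beta^2\bigg).\tag{3}$$

Appendix D contains the proof. The first term of (3) is the `Digital SGD` rate when $B\ge\Delta n$, and it vanishes with $K$ even for $B=1$. The last term is zero on balanced arrays. For elements with $|w|\le1$, it is at most $4/\sqrt n$ after a burn-in with $N\ge n^{1/4}/\Delta$. Only the average response must be positive, so a constant fraction of the elements may be stuck.

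Theorem 2 reaches training times of nearly $\sqrt n$, whereas the error in Theorem 1 is small only for $T\ll n^{1/4}$. The extra ingredient is an exact expansion of $G(S_k)$. On a balanced array, the part of $G(S_k)$ that the network can detect is driven by past *mean* gradients, up to a small fluctuation. The descent term can therefore absorb it.

### 4.2 Tightness of the error floor

**Theorem 3 (Lower bound).** Consider the linear-response element $w\mapsto w+\frac\Delta2(\pm1-w)$ on $[-1,1]$, with any $\Delta\in(0,2]$ and any initial law of mean zero. It has $\lambda=1$, $\bar F=\frac12$ and $\beta=0$. For every $n$ there is an objective satisfying Assumptions 1–2 with $H=L=f_0=1$ such that

$$\mathbb E\|g_k\|^2\ge\frac1{36\sqrt n}$$

for every $k$ and every deterministic schedule of learning rates and bit lengths.

Appendix E contains the proof. Together, Theorems 2 and 3 show that the worst-case error floor of tuned `Analog SGD` on balanced arrays is $\tilde\Theta(n^{-1/2})$.

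## 5 Extension to Deep Networks

For a deep network, global bounds on signals and smoothness are idealizations. This section dispenses with them for a fixed number of iterations.

For an input $v\in\mathbb R^d$ with $\|v\|_2\le1$, the network computes

$$z^0=Uv,\qquad x^h=\psi(z^{h-1}),\qquad z^h=W^hx^h/\sqrt n\quad(1\le h\le H),\qquad \hat y=\langle a,\psi(z^H)\rangle .$$

Assume that $|\psi|\le1$, that $\psi'$ is bounded and Lipschitz, and that the derivative $\ell'$ of the loss in $\hat y$ is Lipschitz. Back-propagation gives

$$b^H=\ell'a,\qquad u^h=\psi'(z^h)\odot b^h,\qquad b^{h-1}=W^{h\top}u^h/\sqrt n .$$

The $O(n)$ outer parameters are digital. They start from deterministic values in $[-1,1]$ and follow the $\mu$P updates $a\leftarrow a-\alpha\ell'\psi(z^H)$ and $U\leftarrow U-\alpha u^0v^\top$.

We compare two runs with the same initialization and samples. Put $\Gamma=e^{\sqrt{\log n}}$ and $\kappa=\bar G/\bar F$.

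- The *analog run* clips $u^h$ entrywise to $[-\Gamma,\Gamma]$, obtaining $\tilde u^h$. It sends the request $(\tilde u^h/\Gamma,x^h)$ with learning rate $\alpha\Gamma/\bar F$.
- The *reference run*, marked by $\circ$, performs in exact arithmetic

$$W^h\leftarrow W^h-\frac\alpha{\sqrt n}\big(u^hx^{h\top}+\kappa|u^h||x^h|^\top\big).\tag{4}$$

**Theorem 4 (Universality of deep analog training).** Fix $H,d,K,\alpha$ and the $K$ samples. Fix any element and a law $\nu$ with $\bar F>0$, under which $w$ is centered and bounded by 1. Initialize the arrays independently. Let $B\ge n^{1/2+\delta}$ with $\delta\in(0,1]$. With probability tending to one as $n\to\infty$,

$$\max_{k\le K}\ \sup_{\|v\|_2\le1}\Big(|\hat y_k(v)-\hat y^\circ_k(v)|+\sum_{h=0}^H\|z_k^h(v)-z_k^{\circ h}(v)\|\Big)\le n^{-\delta/4+o(1)} .$$

Appendix F contains the proof. If $\bar G=0$, then (4) is `Digital SGD` in $\mu$P. The analog network then learns the same predictions and the same features, neuron by neuron in mean square.

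## 6 Conclusions and Limitations

Width suppresses the effect of asymmetry, non-linearity, granularity and element variation at once. On a wide array the response functions reduce to two averages, and on a balanced array the worst-case error floor is $n^{-1/2}$ up to logarithms.

The results concern wide layers with independently initialized elements, and they do not model converter errors or wire resistance. The metric $E_K$ is informative when gradients have order one in $\mu$P, as when the width grows on a fixed task. Theorem 2 limits the total learning rate $\alpha K$, and we verified its assumptions globally only for one trainable layer. Theorem 4 needs no such assumptions but fixes $K$. The constants are not optimized and we report no simulations, so the width at which the effect becomes useful in practice remains to be measured.

## Appendix A. Relation with the result in [1]

Our results are consistent with the implicit penalty of [1]. In the example of Appendix E, the network output is $z=n^{-3/2}\sum_{ij}W_{ij}$, and the penalty of [1] is $n^{-3/2}\sum_{ij}W_{ij}^2/2$. Its minimum for a given output is $z^2/(2\sqrt n)$. At a constant learning rate, the mean output in that example converges to the minimizer of the loss plus this term. The pull on each weight is comparable to its stochastic gradient, yet the penalty on the output has coefficient $n^{-1/2}$.

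The two guarantees are complementary. `Residual Learning` [1] converges exactly in any dimension, given strong convexity, continuous updates and a calibrated second array. Theorem 2 needs none of the three, and its error vanishes with the width. The CIFAR experiments of [1] place only the output layer on analog hardware, and our results do not address that setting.

## Appendix B. Useful Lemmas and Proofs

We use two published results. In both, $C$ is an absolute constant.

**Fact 1** ([19, Theorem 4.4.5]). An $n\times n$ matrix with independent centered entries bounded by $b$ has operator norm at most $Cb\sqrt n$, both in expectation and with probability at least $1-2e^{-n}$.

**Fact 2** ([17], with the order of the constant from [18]). Let $\|X\|_{(r)}=(\mathbb E\operatorname{tr}(X^\top X)^{r/2})^{1/r}$ with $r\ge2$. If $d_l$ are matrix martingale differences and $\mathbb E_l$ denotes conditioning on the past of $d_l$, then

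$$\Big\|\sum_ld_l\Big\|_{(r)}\le Cr\max\Big\{\Big\|\Big(\sum_l\mathbb E_ld_ld_l^\top\Big)^{1/2}\Big\|_{(r)},\ \Big\|\Big(\sum_l\mathbb E_ld_l^\top d_l\Big)^{1/2}\Big\|_{(r)},\ \Big(\sum_l\|d_l\|_{(r)}^r\Big)^{1/r}\Big\}.$$

In the appendices we write $\omega=\alpha+\zeta$ and $\theta=K\eta=T/\sqrt n$.

### B.1 Proof of Proposition 1

(a) Each $A_\pm$ multiplies the supremum norm by at most $2/\Delta$. A pulse therefore changes $\varphi\in\mathcal Q_m$ by at most $2(2/\Delta)^m=\Delta(2/\Delta)^{m+1}$.

(b) Fix $m$ and put $t=\rho/(2m+2)$. A pulse changes $\varphi\in\mathcal Q_m$ by exactly $\Delta A_\pm\varphi$.

Suppose $\Delta Q\le t$. By Cauchy's estimate, applying $A_\pm$ and shrinking the neighborhood by $2t$ multiplies the supremum norm by at most $Q/t$. After $m+1$ applications, $|A_\pm\varphi|\le Q(Q/t)^{m+1}$ on the interval. If instead $\Delta Q>t$, the argument of (a) gives $|A_\pm\varphi|\le(2Q/t)^{m+1}$. Both bounds are at most

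$$\big(4Q^2(m+1)/\rho\big)^{m+1}\le(m+1)!\,(4eQ^2/\rho)^{m+1}.$$

(c) The operator $A$ commutes with the involution. Hence $A^mG=-A^{m+1}w$ is odd and has mean zero.

(d) Let $P=(P_++P_-)/2$, and let $\nu_0$ be the starting law. Then $\nu=\frac1N\sum_{j<N}\nu_0P^j$, and telescoping gives

$$\nu(A\varphi)=\frac{\nu_0(P^N\varphi-\varphi)}{N\Delta}.$$

For $m=0$ take $\varphi=-w$. For $m\ge1$ take $\varphi=A^{m-1}G$, which is bounded by $c_{m-1}\le c_m$. ∎

### B.2 Lemma 1: Mean effect of one iteration

**Lemma 1.** Let $\varphi=w$ or $\varphi\in\mathcal Q_m$. Given the past and the request, the expected change of $\varphi$ at an element $(i,j)$ in state $s$ is

$$\eta|u_ix_j|\,A\varphi(s)-\eta u_ix_j\,D\varphi(s)+r_{ij},\qquad |r_{ij}|\le\tfrac12\eta^2\max_\pm\|A_\pm^2\varphi\|_\infty .$$

If $B=1$, then $r_{ij}=0$.

*Proof.* Let $\varsigma=-\operatorname{sign}(u_ix_j)$ and $\epsilon=\eta|u_ix_j|/B$. One cycle acts on the element by the Markov kernel $\Pi=I+\epsilon A_\varsigma$. Telescoping twice gives

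$$\Pi^B-I=B\epsilon A_\varsigma+\epsilon^2\sum_{0\le t'<t<B}\Pi^{t'}A_\varsigma^2 .$$

The claim follows from $A_\varsigma=A+\varsigma D$, since $\Pi$ does not increase the supremum norm. ∎

### B.3 Lemma 2: Pulses along a line

Generate the firings by thresholding independent uniform variables. The pulse counts of any request are then entrywise at most the counts $X_{ij}$ of the request $u=x=\mathbf 1$. The matrix $X$ is independent of the past and of the request. Let $Z$ be one of its row or column sums.

**Lemma 2.** We have $\mathbb E(\Delta Z)^2\le n\alpha\omega$. For integers $r\ge2$,

$$\mathbb E(\Delta Z)^r\le\sqrt n\,\alpha\,(3r^2\sqrt n\,\omega)^{r-1}.$$

*Proof.* Put $\mu=\mathbb EZ=nBp$. By the definitions,

$$\Delta\mu=\sqrt n\,\alpha,\qquad\Delta(1+n\sqrt p+\mu)=\sqrt n\,\omega.\tag{5}$$

Write $Z$ as a sum of indicators, one for each cycle and element of the line. Given that one of them equals 1, $Z$ is stochastically dominated by $1+Z_0+Z'$. Here $Z_0\sim\mathrm{Bin}(n,\sqrt p)$ accounts for the same cycle, and a copy $Z'$ of $Z$ accounts for the other cycles. Thus

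$$\mathbb EZ^r\le\mu\,\mathbb E(1+Z_0+Z')^{r-1}\le\mu\,(1+\|Z_0\|_{L^r}+\|Z\|_{L^r})^{r-1}.\tag{6}$$

For $r=2$, the first inequality and (5) give the first claim.

If $y^r\le\mu'(b+y)^{r-1}$, then $y\le rb+e\mu'$, because $y>rb$ implies $(b+y)^{r-1}\le ey^{r-1}$. The same conditioning gives $\mathbb EZ_0^r\le n\sqrt p\,\mathbb E(1+Z_0)^{r-1}$, so $\|Z_0\|_{L^r}\le r+en\sqrt p$. Hence $b=1+\|Z_0\|_{L^r}\le2r(1+n\sqrt p)$. Applying the implication to (6) gives

$$b+\|Z\|_{L^r}\le(r+1)b+e\mu\le3r^2(1+n\sqrt p+\mu).$$

Substitute this into (6) and use (5). ∎

### B.4 Lemma 3: Accumulated pulse noise

**Lemma 3.** Suppose one pulse changes $\varphi$ by at most $b\Delta$. Let $\Xi_l=\varphi(S_{l+1})-\varphi(S_l)$ and $M_k=\sum_{l<k}(\Xi_l-\mathbb E_l\Xi_l)$. Here $\mathbb E_l$ conditions on the past, with or without the $l$-th request. For $k\le K$,

$$\mathbb E\|M_k\|_{\rm op}\le Cb\sqrt n\,\Lambda\big(\sqrt{T\omega}+\omega\big).$$

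*Proof.* Take $b=1$, so that $|\Xi_l|\le\Delta X$ entrywise. Put $d_l=\Xi_l-\mathbb E_l\Xi_l$. We apply Fact 2 with $r=\lceil\log n\rceil\ge2$, for which $n^{1/r}\le e$.

**Bound of the variance terms.** We have $\mathbb E_ld_ld_l^\top\preceq\mathbb E_l\Xi_l\Xi_l^\top$. The norm of a symmetric matrix is at most its largest absolute row sum. By the symmetry of $X$ and Lemma 2,

$$\|\mathbb E_l\Xi_l\Xi_l^\top\|_{\rm op}\le\Delta^2\sum_j\mathbb E\Big[X_{1j}\sum_iX_{ij}\Big]=\mathbb E(\Delta Z)^2\le n\alpha\omega .$$

The transposed term has the same bound. The first two terms in the maximum are therefore at most $e\sqrt{nT\omega}$.

**Bound of the jump term.** By the Schur test, $\|\Xi_l\|_{\rm op}$ is at most $\Delta$ times the largest of the $2n$ line sums of $X$. Lemma 2 gives

$$\sum_{l<K}\|d_l\|_{(r)}^r\le2^r\cdot2n^2K\,\mathbb E(\Delta Z)^r\le2^{r+1}n^2\sqrt n\,T\,(3r^2\sqrt n\,\omega)^{r-1}.$$

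The $r$-th root is at most $Cr^2\sqrt n\,T^{1/r}\omega^{1-1/r}$. Finally, $T^{1/r}\omega^{1-1/r}\le\max\{\omega,\sqrt{T\omega}\}$ and $\mathbb E\|M_k\|_{\rm op}\le\|M_k\|_{(r)}$. ∎

## Appendix C. Proof of Theorem 1: Self-Averaging

Regard every cycle as an iteration with learning rate $\alpha/B$. This leaves $p$, $T$, $\zeta$ and the ideal array unchanged, so we may assume $B=1$. Then $\alpha=\Delta\sqrt n\,p\le\zeta$, and hence $\omega\le2\zeta$. Put $\epsilon_0=\Lambda(\sqrt{T\zeta}+\zeta)$, and let $\mathbb E_l$ condition on the current request as well as the past.

Let $\varphi\in\{F,G\}$. The matrix $\varphi(S_l)-\nu(\varphi)J$ is the sum of its initial value, a martingale and a drift. Each entry of the drift is at most $K\eta\lambda=\lambda\theta$ in absolute value, so its operator norm is at most $n\lambda\theta=\lambda T\sqrt n$. Fact 1 and Lemma 3 bound the other two parts, giving

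$$\mathbb E\|\varphi(S_l)-\nu(\varphi)J\|_{\rm op}\le C\sqrt n\,(1+T+\epsilon_0).\tag{7}$$

Let $M_k$ be the martingale of Lemma 3 for $\varphi=w$. Lemma 1 gives

$$W_k-\widehat W_k=M_k-\eta\sum_{l<k}\Big[(u_lx_l^\top)\odot\big(F(S_l)-\bar FJ\big)+(|u_l||x_l|^\top)\odot\big(G(S_l)-\bar GJ\big)\Big].$$

For any matrix $N$, the matrix $(ux^\top)\odot N=\operatorname{diag}(u)N\operatorname{diag}(x)$ has operator norm at most $\|N\|_{\rm op}$. This holds however $u$ and $x$ depend on $N$. By (7) and Lemma 3,

$$\frac{\mathbb E\|W_k-\widehat W_k\|_{\rm op}}{\sqrt n}\le C\epsilon_0+C\theta(1+T+\epsilon_0).$$

Since $\theta=T/\sqrt n\le1$, the theorem follows. ∎

## Appendix D. Proof of Theorem 2: Convergence of Analog SGD

Here $\mathbb E_k$ conditions on the past before the $k$-th sample is drawn. For one array, omit the index $h$ and write

$$g_k=\mathbb E_k[u_kx_k^\top],\qquad\sigma_k=\mathbb E_k[|u_k||x_k|^\top],\qquad\mathcal G=\frac1K\sum_{k<K}\mathbb E\|g_k\|^2 .$$

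The response functions enter the descent inequality through the bias

$$\mathcal B_k=\langle g_k\odot g_k,\ F(S_k)-\bar FJ\rangle+\langle g_k\odot\sigma_k,\ G(S_k)\rangle .$$

**Lemma 4 (Accumulated bias).** Put $\varepsilon=n^{-1/2}(1+\Lambda\sqrt{T\omega}+\Lambda\omega)$. If $\lambda\theta\le\frac12$, then

$$\frac1K\sum_{k<K}\mathbb E|\mathcal B_k|\le10\lambda\theta\,\mathcal G+2\beta\sqrt{\mathcal G}+C\lambda(\varepsilon+\alpha).$$

### D.1 Main proof

Let $\Xi_k=W_{k+1}-W_k$. Lemma 1, with $\|A_\pm^2w\|_\infty\le\lambda$ and $|g_k|\le1$, gives

$$\sqrt n\,\langle g_k,\mathbb E_k\Xi_k\rangle\le-\alpha\bar F\|g_k\|^2+\alpha|\mathcal B_k|+\frac{\lambda\alpha^2}{2\sqrt n}.$$

Lemma 2 gives $\mathbb E_k\|\Xi_k\|_{\rm line}^2\le2\alpha\omega$. In Assumption 2, the digital step contributes at most $-\alpha\|\nabla_Vf\|_2^2+L\alpha^2/2$ in conditional expectation.

Let $\mathcal V=\frac1K\sum_{k<K}\mathbb E\|\nabla_Vf(W_k,V_k)\|_2^2$. Sum Assumption 2 over $k$, take expectations, and divide by $T$. This yields

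$$\bar F\sum_h\mathcal G^h+\mathcal V\le\frac{f_0}T+C\omega+\sum_h\frac1K\sum_{k<K}\mathbb E|\mathcal B_k^h|.\tag{8}$$

The hypothesis gives $\lambda\theta\le\bar F/40$, so Lemma 4 applies and $10\lambda\theta\le\bar F/4$. Also $2\beta\sqrt{\mathcal G}\le\bar F\mathcal G/4+4\beta^2/\bar F$. Moving the multiples of $\mathcal G^h$ to the left side of (8), and using $\bar F\le1$, we obtain

$$\frac{\bar F}2E_K\le\frac{f_0}T+C(\omega+\beta^2+\varepsilon).$$

It remains to bound $\varepsilon$. We have $\Lambda\sqrt{T\omega/n}\le\Lambda^2T/n+\omega$, and $\Lambda/\sqrt n$ is bounded by an absolute constant. Since $T\le\sqrt n/\Lambda$, both $n^{-1/2}$ and $\Lambda^2T/n$ are at most $1/T$. Hence $\varepsilon\le2/T+C\omega$, which proves (2).

For the stated learning rate, $\alpha\le K^{-1/2}\le\Delta B\sqrt n$, so $p\le1$. Moreover,

$$\frac1T=\frac1c\max\Big\{\frac1{\sqrt K},\frac\Lambda{\sqrt n}\Big\},\qquad\zeta\le\frac2{\sqrt n}+\sqrt{\frac{\Delta n}{BK}},$$

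where the second bound uses $\alpha\le\sqrt n/K$. Substituting into (2) proves (3). ∎

### D.2 Proof of Lemma 4: Accumulated bias

**Expansion of the responses.** Fix $\varphi\in\{F,G\}$. Put $\varphi_m=A^m\varphi\in\mathcal Q_m$ and $\Phi^m_k=\varphi_m(S_k)$. Averaging Lemma 1 over the sample and summing over iterations gives

$$\Phi_k^m=\nu(\varphi_m)J+N_k^m+R_k^m+\eta\sum_{l<k}\sigma_l\odot\Phi_l^{m+1}.\tag{9}$$

Here $N_k^m$ is $\Phi_0^m-\nu(\varphi_m)J$ plus the martingale of Lemma 3. The matrix $R_k^m$ collects the terms $-\eta\,g_l\odot(D\varphi_m)(S_l)$ and the remainders of Lemma 1. Note that $D\varphi_m\in\mathcal Q_{m+1}$ and $A_\pm^2\varphi_m\in\mathcal Q_{m+2}$. Together with Fact 1 and Lemma 3, this gives

$$\frac{\mathbb E\|N_k^m\|_{\rm op}}n\le Cc_{m+1}\varepsilon,\qquad|R_k^m|\le\eta c_{m+1}\sum_{l<K}|g_l|+\tfrac12\theta\eta\,c_{m+2}J,\tag{10}$$

where the second bound is entrywise. Substituting (9) into itself yields the finite, pathwise identity

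$$\varphi(S_k)=\sum_{m=0}^k\eta^m\sum_{k=k_0>k_1>\dots>k_m\ge0}\sigma_{k_1}\odot\dots\odot\sigma_{k_m}\odot\big(\nu(\varphi_m)J+N^m_{k_m}+R^m_{k_m}\big).\tag{11}$$

There are at most $K^m/m!$ chains of length $m$, so their total weight is at most $\theta^m/m!$. Since $\lambda\theta\le\frac12$,

$$\sum_{m\ge1}\frac{\theta^mc_m}{m!}\le2\lambda\theta\le1,\qquad\sum_{m\ge0}\frac{\theta^mc_{m+1}}{m!}\le4\lambda,\qquad\sum_{m\ge0}\frac{\theta^mc_{m+2}}{m!}\le16\lambda^2.\tag{12}$$

Insert (11) into $\mathcal B_k$. Each parenthesis in (11) is then paired with a matrix

$$Y=g_k\odot Y'\odot\sigma_{k_1}\odot\dots\odot\sigma_{k_m},$$

where $Y'=g_k$ if $\varphi=F$ and $Y'=\sigma_k$ if $\varphi=G$. In both cases $|Y|\le|g_k|$. In the first case, $|Y|\le g_k\odot g_k$.

**Bound of the mean terms.** For $\varphi=F$, the term $m=0$ cancels $\bar FJ$. By (12), the other terms contribute at most $2\lambda\theta\|g_k\|^2$. For $\varphi=G$, we have $|\nu(\varphi_m)|\le\beta c_m$, so the contribution is at most $2\beta\|g_k\|$. After averaging over $k$ and taking expectations, these terms total at most $2\lambda\theta\mathcal G+2\beta\sqrt{\mathcal G}$.

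**Bound of the fluctuation terms.** Let $\mathcal C$ be the convex hull of $\{ab^\top:a,b\in[-1,1]^n\}$. It is compact, so it contains every $g_l$ and $\sigma_l$. It is closed under $\odot$, so it contains $Y$. Therefore

$$|\langle Y,N\rangle|\le\max_{a,b\in[-1,1]^n}\frac{|a^\top Nb|}{n^2}\le\frac{\|N\|_{\rm op}}n$$

for every matrix $N$. This bound is pathwise and needs no independence between $Y$ and $N$. By (10) and (12), the terms $N_{k_m}^m$ contribute at most $C\lambda\varepsilon$ in expectation.

**Bound of the gradient-driven terms.** By (10) and the Cauchy–Schwarz inequality,

$$|\langle Y,R^m_{k_m}\rangle|\le\eta c_{m+1}\|g_k\|\sum_{l<K}\|g_l\|+\tfrac12\theta\eta\,c_{m+2}.$$

Summing over chains and over both choices of $\varphi$ gives at most $8\lambda\eta\|g_k\|\sum_l\|g_l\|+16\lambda^2\theta\eta$. Average over $k$ and use $(\sum_l\|g_l\|)^2\le K\sum_l\|g_l\|^2$. The expected result is at most $8\lambda\theta\mathcal G+8\lambda\alpha$.

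Adding the three bounds proves the lemma. ∎

## Appendix E. Proof of Theorem 3: Lower Bound

**The element.** Here $q_\pm=(1\mp w)/2$, $F=\frac12$ and $G=w/2$. Each $A_\pm$ maps affine functions to affine functions and halves the absolute slope, so $\lambda=1$ works. Also $A^mG=(-\frac12)^mw/2$ has mean zero, so $\beta=0$.

**The objective.** Let $z=n^{-3/2}\sum_{ij}W_{ij}$ and $z^*=n^{1/4}$. Let $\xi$ be uniform on $[z^*-2\sqrt n,\ z^*+2\sqrt n]$. Set

$$f(W)=\mathbb E|z-\xi|,\qquad u=\operatorname{sign}(z-\xi)\mathbf 1,\qquad x=\mathbf 1 .$$

Assumption 1 holds. As a function of $z$, the objective has a $1/(2\sqrt n)$-Lipschitz derivative. A perturbation $\Xi$ changes $z$ by at most $\|\Xi\|_{\rm line}$, so $L=1$ works.

Every reachable array has $|z|\le\sqrt n$, and hence $|z-z^*|\le2\sqrt n$. On this range,

$$f-f^*=\frac{(z-z^*)^2}{4\sqrt n},\qquad g=\frac{z-z^*}{2\sqrt n}\,J .$$

Since $\mathbb Ez_0=0$ and $\operatorname{Var}z_0\le1/n$, the expected initial gap is at most $\frac12$.

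**The dynamics.** Within iteration $k$, all pulses have the polarity $\varsigma=-\operatorname{sign}(z_k-\xi_k)$. Given the sample, each weight moves in expectation by $\pi_k(\varsigma-w)$, where $\pi_k=1-(1-p_k\Delta/2)^{B_k}\in[0,1]$. Moreover $\mathbb E_k\varsigma=-(z_k-z^*)/(2\sqrt n)$. Therefore

$$\mathbb E_kz_{k+1}=z_k+\pi_k\big(\sqrt n\,\mathbb E_k\varsigma-z_k\big)=z_k-\tfrac32\pi_k\big(z_k-\tfrac13z^*\big).$$

Because $|1-\frac32\pi_k|\le1$, induction gives $|\mathbb Ez_k-z^*/3|\le z^*/3$. Thus $z^*-\mathbb Ez_k\ge z^*/3$. By Jensen's inequality,

$$\mathbb E\|g_k\|^2\ge\frac{(z^*/3)^2}{4n}=\frac1{36\sqrt n}.\qquad∎$$

## Appendix F. Proof of Theorem 4: Deep Networks

Write $Y\prec1$ if, for some constant $C$, the probability that $|Y|>\log^Cn$ decays faster than every power of $n$. The following lemma uses the leave-one-out method; see [16] for a related use.

**Lemma 5 (No large coordinates).** Let $W^1,\dots,W^H$ have jointly independent centered entries in $[-1,1]$. Consider a fixed finite program whose lines $y^1,y^2,\ldots\in\mathbb R^n$ each have one of three forms:

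1. a deterministic vector in $[-1,1]^n$;
2. $W^hy^s/\sqrt n$ or $W^{h\top}y^s/\sqrt n$, for an earlier line $y^s$;
3. $y_i^t=\chi_t(y_i^1,\dots,y_i^{t-1},\bar y^1,\dots,\bar y^{t-1})$, where $\bar y^s$ is the average entry of $y^s$, and $\chi_t$ is a fixed function whose Lipschitz constant on the ball of radius $R$ grows at most polynomially in $R$.

Then $\|y^t\|_\infty\prec1$ for every $t$, uniformly over the laws of the entries.

### F.1 Main proof

**A good event.** In the reference run, for any vector $y$,

$$\frac{W^{\circ h}_ky}{\sqrt n}=\frac{W_0^hy}{\sqrt n}-\alpha\sum_{l<k}\Big(u_l^{\circ h}\langle x_l^{\circ h},y\rangle+\kappa|u_l^{\circ h}|\,\langle|x_l^{\circ h}|,y\rangle\Big).$$

Similar formulas hold for the transpose and for $U_k^\circ v$. Hence the reference run on the training samples is a program of the kind in Lemma 5.

The level $\Gamma$ eventually exceeds every power of $\log n$. By Lemma 5 and Fact 1, the following therefore hold with probability tending to one. At every iteration, the scalar $\ell'^\circ$ and all entries of $a^\circ$, $b^{\circ h}$ and $u^{\circ h}$ are bounded by $\Gamma$, and $\|W^{\circ h}\|_{\rm op}\le\Gamma\sqrt n$.

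In the analog run, $T=n^{o(1)}$, $\zeta\le n^{-\delta/2+o(1)}$, and $p\le1$ for large $n$. Its ideal array (1) is

$$\widehat W^h_k=W_0^h-\frac\alpha{\sqrt n}\sum_{l<k}\big(\tilde u^h_lx_l^{h\top}+\kappa|\tilde u^h_l||x_l^h|^\top\big).$$

By Theorem 1 and Markov's inequality, there is $\epsilon_n=n^{-\delta/4+o(1)}$ such that, with probability tending to one, $\|W_k^h-\widehat W_k^h\|_{\rm op}\le\sqrt n\,\epsilon_n$ for all $h$ and $k\le K$. We work on the intersection of these events.

**Comparison of one pass.** Define

$$e_k=\|a_k-a_k^\circ\|+\frac{\|U_k-U_k^\circ\|_{\rm F}}{\sqrt n}+\sum_h\frac{\|W_k^h-W_k^{\circ h}\|_{\rm op}}{\sqrt n},$$

and suppose $e_k\le1$. Below, $C$ does not depend on $n$. For every input with $\|v\|_2\le1$, we have $\|z^0-z^{\circ0}\|\le e_k$ and

$$\|z^h-z^{\circ h}\|\le e_k+C\Gamma\|z^{h-1}-z^{\circ h-1}\|,\qquad|\hat y-\hat y^\circ|\le e_k+C\Gamma\|z^H-z^{\circ H}\|.$$

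All forward differences are thus at most $\Gamma^Ce_k$, uniformly in $v$.

On the training sample, the Lipschitz property of $\ell'$ then gives $\|b^H-b^{\circ H}\|\le\Gamma^Ce_k$. Using $\|b^{\circ h}\|_\infty\le\Gamma$ and $\|W^h\|_{\rm op}\le(\Gamma+1)\sqrt n$, we also have

$$\|u^h-u^{\circ h}\|\le C\|b^h-b^{\circ h}\|+C\Gamma\|z^h-z^{\circ h}\|,$$

$$\|b^{h-1}-b^{\circ h-1}\|\le(\Gamma+1)\|u^h-u^{\circ h}\|+\Gamma e_k .$$

So all backward differences are at most $\Gamma^Ce_k$ as well.

**Comparison of the updates.** Since $\|u^{\circ h}\|_\infty\le\Gamma$, clipping does not increase the distance to $u^{\circ h}$. Hence

$$\frac1n\|\tilde u^hx^{h\top}-u^{\circ h}x^{\circ h\top}\|_{\rm op}\le\|u^h-u^{\circ h}\|+\Gamma\|x^h-x^{\circ h}\|\le\Gamma^Ce_k .$$

The same bound holds with entrywise absolute values. The updates of $a$ and $U$ also differ by at most $\Gamma^Ce_k$, in the norms that define $e_k$. Consequently, as long as $e_0,\dots,e_k\le1$,

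$$e_{k+1}\le H\epsilon_n+\Gamma^C\sum_{l\le k}e_l .$$

Now $e_0=0$, $K$ is fixed and $\Gamma=n^{o(1)}$. Induction gives $e_k\le n^{-\delta/4+o(1)}\le1$ for all $k\le K$ and large $n$. The forward bounds then prove the theorem. ∎

### F.2 Proof of Lemma 5: No large coordinates

We use induction on $t$, simultaneously for all admissible laws. The step is immediate for lines of types 1 and 3.

Suppose $y^t=Wy^s/\sqrt n$ with $W=W^h$; the transposed case is symmetric. Fix $i$, and let $W_{i\cdot}$ be row $i$ of $W$. Let $\widetilde W$ be $W$ with that row set to zero, and let $\tilde y^r$ be the lines computed with $\widetilde W$ in place of $W$. This law is admissible too, so the induction hypothesis applies to both programs for $r<t$.

We claim that $\|y^r-\tilde y^r\|_2\prec1$ for all $r<t$, and prove it by induction on $r$.

- For type 1, the difference is zero.
- For type 3, the Lipschitz constant of $\chi_r$ on a ball containing all its arguments is $\prec1$. The claim follows because $\sqrt n$ times the difference of two averages is at most the Euclidean distance of the vectors.
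- For type 2 with a matrix other than $W$, the claim follows from Fact 1.
- For $y^r=Wy^{s'}/\sqrt n$ or $y^r=W^\top y^{s'}/\sqrt n$, the difference $y^r-\tilde y^r$ equals, respectively,

$$\frac{\widetilde W(y^{s'}-\tilde y^{s'})}{\sqrt n}+y_i^r\,\mathbf e_i\qquad\text{or}\qquad\frac{\widetilde W^\top(y^{s'}-\tilde y^{s'})}{\sqrt n}+\frac{y_i^{s'}W_{i\cdot}^\top}{\sqrt n},$$

where $\mathbf e_i$ is the $i$-th basis vector. In each case the first term has Euclidean norm $\prec1$ by Fact 1. The second has Euclidean norm at most $|y_i^r|$ or $|y_i^{s'}|$, which is $\prec1$ because $r,s'<t$. This proves the claim.

Finally,

$$|y_i^t|\le\frac{|W_{i\cdot}\,\tilde y^s|}{\sqrt n}+\|y^s-\tilde y^s\|_2 .$$

The vector $\tilde y^s$ is independent of $W_{i\cdot}$. By Hoeffding's inequality, the first term exceeds $\|\tilde y^s\|_\infty\log n$ with probability at most $2e^{-(\log n)^2/2}$. Thus $|y_i^t|\prec1$ uniformly in $i$, and a union bound over $i$ completes the induction. ∎
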